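# Comparing time varying regression quantiles under rearrangement invariance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two increasing curves are horizontal shifts of each other exactly when they spend the same time at every common level. Dhar and Wu (2020) compared time varying regression quantiles through this property. We ask how hard the property is to test when the curves are allowed to turn. For $\beta$-Hölder curves whose derivatives vanish to order at most $\kappa$, the answer changes at $\kappa^*=4\beta-3-1/\beta$. Below $\kappa^*$, the minimax separation rate is $n^{-2\beta/(4\beta+1)}$, as for testing equality of two curves. Above $\kappa^*$, it is $n^{-\{\beta+(\beta-1)/\kappa\}/(2\beta+1)}$ up to logarithmic factors, and one turning point per curve is enough to cause this loss. A single test attains both rates without knowledge of $\kappa$. The data may be non-stationary and serially dependent, and the two samples may depend on each other.

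*Keywords:* comparison of curves, minimax testing, monotone rearrangement, nonparametric quantile regression, occupation density, vanishing order.

## 1 Introduction

Regression quantiles go back to Koenker and Bassett (1978). Their nonparametric estimation was developed by Chaudhuri (1991), among others, and Wu and Zhou (2017) treated coefficients that vary with time. Dhar and Wu (2020) then asked whether two such coefficient curves agree up to a delay. Building on Dette et al. (2006, 2021), they removed the unknown delay by comparing the times that the curves spend at each level. This article studies the statistical limits of that comparison.

Fix $\tau\in(0,1)$ and suppose that we observe
$$y_{i,s}=\mathbf x_{i,s}^\top\boldsymbol\theta_s(i/n)+e_{i,s},\qquad i=1,\dots,n,\quad s=1,2,\tag{1.1}$$
where $\mathbf x_{i,s}\in\mathbb R^{p_s}$ and the conditional $\tau$-quantile of $e_{i,s}$ given $\mathbf x_{i,s}$ is zero. For given non-zero vectors $\mathbf c_s$, and with $\lambda$ denoting Lebesgue measure, put
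$$m_s(t)=\mathbf c_s^\top\boldsymbol\theta_s(t),\qquad G_s(u)=\lambda\{t\in[0,1]:m_s(t)\le u\}.$$
The density $g_s$ of $G_s$, when it exists, is the occupation density of $m_s$. For a fixed compact interval of levels $I$, of length $|I|>0$, we test
$$H_0:\ D=0,\qquad\text{where}\quad D=\min_{d\in\mathbb R}\int_I|G_2(u)-G_1(u)-d|\,du.\tag{1.2}$$

For increasing curves, $G_s=m_s^{-1}$ and (1.2) is the hypothesis of a horizontal shift. In general it says that $g_1=g_2$ on $I$. Dhar and Wu (2020, Remark 2.1) noticed that their statistics target this second hypothesis when monotonicity fails. They conjectured that their bootstrap tests remain consistent, at an unspecified rate that involves the maximal vanishing order of $m_1'$ and $m_2'$. We ask a different question: *does the vanishing order limit what any test can achieve, and if so, from which order on?*

Let $\beta>1$ be the smoothness of the curves and $\kappa$ the vanishing order, and write
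$$r_n=n^{-\frac{2\beta}{4\beta+1}},\qquad r_n(\kappa)=\Big(\frac{\log n}{n}\Big)^{\frac{\beta+(\beta-1)/\kappa}{2\beta+1}},\qquad \kappa^*=4\beta-3-\frac1\beta .\tag{1.3}$$
The two exponents agree at $\kappa=\kappa^*$.

Our first contribution is a test that detects every alternative with $D\ge C\{r_n+r_n(\kappa)\}$. It uses neither $\kappa$ nor the number or location of the turning points. Its level holds over the whole Hölder class, including curves with flat stretches. For comparison, substituting estimated curves into (1.2) guarantees only the estimation rate $n^{-\beta/(2\beta+1)}$. Our rate is polynomially faster for every finite $\kappa$.

Our second contribution is a lower bound. It matches the upper bound up to a constant when $\kappa<\kappa^*$, and up to a power of $\log n$ otherwise. The slow rate already appears for curves that decrease on $[0,1/2]$ and increase on $[1/2,1]$. As $\kappa\to\infty$, its exponent tends to that of estimation. No such loss occurs in two neighbouring Gaussian problems. Equality of two curves can be tested at rate $r_n$ (Ingster and Suslina, 2003). Equality up to a periodic shift can be tested at rate $r_n$ up to a logarithm (Collier, 2012). Neither result restricts the flatness of the curves.

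Apart from Dhar and Wu (2020), the closest work is Luedtke et al. (2019), who test whether two unknown regression functions have the same distribution of values. They use a kernel discrepancy with fixed bandwidth and obtain its limit laws for independent data. Our concern is uniform power in the distance (1.2). There is also limit theory for estimates of $G_s$ and its inverse. Chernozhukov et al. (2010) treat regular levels, Dette and Wu (2019) allow critical points at a fixed level, and Dette et al. (2026) treat flat targets in density and copula estimation. We know of no earlier minimax separation rate for (1.2) with non-monotone curves, even under independent Gaussian errors.

Section 2 interprets the hypothesis and builds the test. Section 3 contains the conditions and the two main theorems, and Section 4 discusses implementation. All proofs are in the supplemental material that follows.

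## 2 Methodology

The following proposition relates $D$ to shifts and to the increasing rearrangement $m_s^*$, which is the quantile function of $G_s$.

**Proposition 2.1.** *Let $m_1$ and $m_2$ be continuous.*

*(i) Suppose that $m_1(t)=m_2(t+d)$ on $[0,1-d]$ for some $d\in[0,1)$. If $I$ meets neither $m_1((1-d,1])$ nor $m_2([0,d))$, then $D=0$.*

*(ii) Suppose that both curves are strictly increasing and that $I$ lies in both ranges. Then $D=0$ if and only if there is a $d$ with $m_1(t)=m_2(t+d)$ for all $t\in m_1^{-1}(I)$.*

*(iii) If $G_1=G_2$ outside a subinterval of $I$ of length at most $|I|/2$, then $D=\int_{\mathbb R}|G_1-G_2|=\int_0^1|m_1^*-m_2^*|$.*

### 2.1 Local polynomial quantile estimate

Let $q=\lceil\beta\rceil-1$. Define a coarse width $h$ and a fine width $b$ by
$$1/h=\big\lceil (n/\log n)^{1/(2\beta+1)}\big\rceil,\qquad 1/b=\big\lceil n^{2/(4\beta+1)}\big\rceil .$$
Each width divides $[0,1]$ into disjoint intervals, called coarse and fine cells.

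Cut $\{1,\dots,n\}$ into consecutive blocks of $\ell=\lceil\log^2n\rceil$ indices. Discard every second block and any incomplete block. Assign the remaining blocks cyclically to three folds, numbered $0,1,2$.

For a cell $J$, let $\mathbf u(t)=(1,v,\dots,v^q)^\top$ with $v=(t-\inf J)/|J|$. Given a fold and a sample $s$, compute
$$\hat{\boldsymbol\gamma}\in\operatorname*{argmin}_{\boldsymbol\gamma}\sum_i\rho_\tau\big(y_{i,s}-\{\mathbf x_{i,s}\otimes\mathbf u(i/n)\}^\top\boldsymbol\gamma\big),\qquad\rho_\tau(x)=x(\tau-\mathbf 1\{x\le0\}).\tag{2.1}$$
The sum runs over the blocks of that fold whose time points $i/n$ all lie in $J$. The estimate of $m_s(t)$ on $J$ is $\{\mathbf c_s\otimes\mathbf u(t)\}^\top\hat{\boldsymbol\gamma}$.

Fold $0$ with coarse cells gives the pilot estimate $\hat m_s$. Folds $k=1,2$ with fine cells give the estimates $\tilde m_s^{(k)}$.

### 2.2 Basic ideas and the test

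We linearize the map $m_s\mapsto G_s$ at the pilot, on the set where the pilot is steep enough. We then bound the linearization error at each level and use the bound as a weight.

Let $a=C_0h^\beta$, where $C_0$ is a large constant. Within each coarse cell, a *piece* is a connected component $K$ of a set $\{2^j\le|\hat m_s'|<2^{j+1}\}$, $j\in\mathbb Z$. Write $\sigma_K=2^j$, and call $K$ *steep* if
$$\sigma_K|K|\ge 2a.\tag{2.2}$$
There are finitely many steep pieces. Let $\mathcal F_s$ be the complement of their union in $[0,1]$.

For a function $\phi$ on $[0,1]$, define
$$(\Lambda_s\phi)(u)=\sum_{t\notin\mathcal F_s:\ \hat m_s(t)=u}\frac{\phi(t)}{|\hat m_s'(t)|}.$$
Apart from its sign and the restriction to steep pieces, this is the derivative of $m\mapsto G$ found by Chernozhukov et al. (2010). A change of variable on each steep piece gives
$$\int_{\mathbb R}\Lambda_s\phi=\int_{[0,1]\setminus\mathcal F_s}\phi .\tag{2.3}$$
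With $\hat G_s(u)=\lambda\{\hat m_s\le u\}$, we estimate $G_s$ and $\Delta=G_2-G_1$ twice:
$$\hat G_s^{(k)}=\hat G_s-\Lambda_s\big(\tilde m_s^{(k)}-\hat m_s\big),\qquad\hat\Delta_k=\hat G_2^{(k)}-\hat G_1^{(k)},\qquad k=1,2.\tag{2.4}$$

Proposition D.2 shows that the linearization error at level $u$ is at most
$$E_s(u)=\lambda\{t\in\mathcal F_s:|\hat m_s(t)-u|\le a\}+\sum_{K\text{ steep}}\Big[\frac{4q^2a^2}{\sigma_K^2|K|}\mathbf 1\{u\in\hat m_s(K)\}+\frac{3a}{\sigma_K}\mathbf 1\{\operatorname{dist}(u,\partial\hat m_s(K))\le a\}\Big].\tag{2.5}$$
This envelope is computed from the pilot alone. Define the weight and its total mass by
$$W=E_1+E_2+r_n(1+\Lambda_11+\Lambda_21),\qquad\hat r_n=\int_IW.\tag{2.6}$$
The test statistic is
$$T_n=\int_I\frac{\hat\Delta_1\hat\Delta_2}{W}-\Big(\int_I\frac1W\Big)^{-1}\int_I\frac{\hat\Delta_1}{W}\int_I\frac{\hat\Delta_2}{W},\tag{2.7}$$
and we reject $H_0$ when $T_n/\hat r_n$ is large. The second term in (2.7) removes the unknown constant $d$.

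Multiplying estimates from separate folds is a familiar device for quadratic functionals (cf. Bickel and Ritov, 1988), and here it avoids estimating long-run variances. Following a learning step by a chi-square test that tolerates the learning error is an idea of Acharya et al. (2015). The new ingredient is the weight (2.6).

## 3 Asymptotic Results

Fix $\beta>1$, $L>0$, $M\ge1$ and $\chi\in(0,1)$. The following conditions are imposed for all $n$, $i$ and $s$.

**(A1)** Every component $\theta$ of $\boldsymbol\theta_s$ satisfies $|\theta^{(q)}(t)-\theta^{(q)}(t')|\le L|t-t'|^{\beta-q}$ on $[0,1]$.

**(A2)** $|\mathbf x_{i,s}|\le M$, and the smallest eigenvalue of $\mathbb E\,\mathbf x_{i,s}\mathbf x_{i,s}^\top$ is at least $1/M$.

**(A3)** $\mathbb P(e_{i,s}\le0\mid\mathbf x_{i,s})=\tau$. Given $\mathbf x_{i,s}$, the error has a density that is bounded by $M$, is $M$-Lipschitz, and is at least $1/M$ at zero.

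**(A4)** Let $X_i=(\mathbf x_{i,1},e_{i,1},\mathbf x_{i,2},e_{i,2})$. For all $j,k\ge1$, the joint law of $(X_i)_{i\le j}$ and $(X_i)_{i\ge j+k}$ is within $M\chi^k$ in total variation of the product of their laws.

Condition (A4) is geometric absolute regularity. It differs from the physical dependence condition of Dhar and Wu (2020), and (A2) is stronger than their tail condition on the covariates. On the other hand, the law of $X_i$ need not vary smoothly with $i$, and the contemporaneous dependence between the samples is unrestricted.

The power of the test depends on one more condition, in which $\kappa\in(1,\infty]$ and $A\ge1$.

**(B)** $\lambda\{t:|m_s'(t)|\le v\}\le Av^{1/\kappa}$ for all $v>0$ and $s=1,2$.

A curve satisfies (B) for some $A$ if its derivative has finitely many zeros $t_0$ and $|m_s'(t)|\ge c|t-t_0|^\kappa$ near each of them. Thus $\kappa$ extends the maximal vanishing order of Dhar and Wu (2020). Infinitely many turning points are allowed, and (B) is void when $\kappa=\infty$.

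Let $\mathcal P$ be the set of laws satisfying (A1)–(A4), and let $\mathcal P_\kappa$ be the subset satisfying (B). Constants may depend on $\beta,L,M,\chi,\tau,\mathbf c_1,\mathbf c_2$ and $|I|$. They depend on $\kappa$ and $A$ only where (B) is involved. Fix $\alpha\in(0,1/2)$.

**Theorem 3.1.** *There are constants $C_0$ and $C_1$ such that the test which rejects when $T_n>C_1\hat r_n/\alpha$ has the following properties for all large $n$.*

*(a) For every law in $\mathcal P$ with $D=0$, it rejects with probability at most $\alpha$.*

*(b) For each $\kappa$ and $A$ there is a $C_2=C_2(\kappa,A,\alpha)$ such that it rejects with probability at least $1-\alpha$ for every law in $\mathcal P_\kappa$ with $D\ge C_2\{r_n+r_n(\kappa)\}$.*

*(c) For every law in $\mathcal P$, the bound $D^2\le2\hat r_n(T_n+C_1\hat r_n/\alpha)$ holds with probability at least $1-\alpha$.*

Part (c) is an upper confidence bound for $D$ that does not need (B). When the test does not reject, this bound is at most $2(C_1/\alpha)^{1/2}\hat r_n$. So $\hat r_n$ reports the resolution that the test has achieved on the data at hand.

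The next theorem shows that both terms in part (b) are needed. The *risk of a test at separation $\varepsilon$* over a class of laws is its largest rejection probability on $\{D=0\}$ plus its largest acceptance probability on $\{D\ge\varepsilon\}$.

**Theorem 3.2.** *Let $\kappa\in(1,\infty]$, and let $M$ and $A$ be sufficiently large. There is a $c>0$ for which the following hold, already for independent Gaussian errors.*

*(a) For large $n$, every test has risk greater than $2\alpha$ over $\mathcal P_\kappa$ at separation $cr_n$.*

*(b) If $\kappa>\beta-1$, the smallest risk over $\mathcal P_\kappa$ at separation $c\,r_n(\kappa)(\log n)^{-2\beta}$ tends to one. This remains true if both curves are known to decrease strictly on $[0,1/2]$ and to increase strictly on $[1/2,1]$, with $|m_s'(t)|\asymp|t-1/2|^\kappa$ when $\kappa<\infty$.*

Let $\varepsilon_n^*(\kappa)$ be the infimum of the separations at which some test has risk at most $2\alpha$ over $\mathcal P_\kappa$. Since $\kappa^*>\beta-1$, comparing the exponents in (1.3) gives the answer to our question.

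**Corollary 3.3.** *In the setting of Theorem 3.2, for large $n$,*
$$\varepsilon_n^*(\kappa)\asymp r_n\quad\text{if }\kappa<\kappa^*,\qquad\quad \frac{c\,r_n(\kappa)}{(\log n)^{2\beta}}\le\varepsilon_n^*(\kappa)\le C\,r_n(\kappa)\quad\text{if }\kappa^*\le\kappa\le\infty .$$

For $\beta=2$ we have $\kappa^*=9/2$. Turning points shaped like $t^2$ or $t^4$ then cost nothing in rate, while one shaped like $t^6$ costs a power of $n$. The smoothness assumed by Dhar and Wu (2020) is $\beta=3$, for which $\kappa^*=26/3$. The optimal rate is then $n^{-6/13}$ for vanishing orders up to $8$. From order $9$ on, the exponent decreases towards the estimation exponent $3/7$.

**Remark 3.1.** The corollary determines the exponent for every $\kappa$, but not the power of the logarithm when $\kappa\ge\kappa^*$. Theorem 3.2 applies to every test of (1.2). We do not, however, settle the conjecture of Dhar and Wu on the validity of their particular bootstrap.

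## 4 Implementation of the test

**Algorithm 4.1.**

(a) Form the three folds and solve the linear programs (2.1).

(b) In each coarse cell, solve $|\hat m_s'|=2^j$ for the finitely many $j$ with $2a/h\le2^j\le\sup|\hat m_s'|$. Keep the pieces that satisfy (2.2).

(c) Compute $\hat\Delta_1$, $\hat\Delta_2$, $W$, $\hat r_n$ and $T_n$ from (2.4)–(2.7).

(d) Reject $H_0$ if $T_n>C_1\hat r_n/\alpha$.

The constants $C_0$ and $C_1$ depend on $L$, $M$ and $\chi$. If these are unknown, both $C_0$ and $C_1/\alpha$ can be replaced by $\log\log n$. The proof of Theorem 3.1 then shows that both error probabilities tend to zero, at a separation enlarged by a factor of order at most $(\log\log n)^{5/2}$.

The test needs $\beta$. Its critical value comes from Chebyshev's inequality and is conservative, and we have not studied its finite sample behaviour.

---

# Supplemental material

## A Sketch of the Proofs of Theorems 3.1 and 3.2

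The pilot has error of order $h^\beta$, and its slope has error of order $h^{\beta-1}$. Linearization therefore fails where $|m_s'|\lesssim h^{\beta-1}$. By (B), this set has measure $O(h^{(\beta-1)/\kappa})$, which explains $r_n(\kappa)\asymp h^{\beta+(\beta-1)/\kappa}$. Elsewhere, the choice of $W$ makes $r_n^{1/2}\Lambda_s$ a contraction. The noise in $T_n$ is then no larger than in a test of equality of two curves, and no smoothness of $G_s$ is needed.

For the lower bound, we place an oscillation on the right branch of $m_1$ and another on the left branch of $m_2$. Whether they cancel in $G_1-G_2$ depends on the levels at which they sit. We move both right branches vertically by a random multiple of half a wavelength. Even multiples give $D=0$, and odd multiples do not. Near a flat turning point, the data cannot reveal the parity.

The two priors have matching moments, as in Lepski et al. (1999) and Cai and Low (2011). The additional difficulty here is that the null prior must satisfy $G_1=G_2$ exactly, at every level.

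## B Proofs of Theorems 3.1 and 3.2

### B.1 Proof of Theorem 3.1

Let $\mathbb P^\circ$ be the law under which the retained blocks are independent and each keeps its original distribution. We apply (A4) across one discarded block at a time, as in Yu (1994). This shows that $\mathbb P^\circ$ is within $nM\chi^\ell=O(1/n)$ in total variation of the true law of the retained data. We may therefore work under $\mathbb P^\circ$.

Let $\mathcal A_0,\mathcal A_1,\mathcal A_2$ and $Z_s^{(k)}$ be as in Proposition D.1. Condition on an outcome of fold $0$ in $\mathcal A_0$. Then $W$, $\hat r_n$ and $\Lambda_s$ are fixed, and $\hat r_n\ge|I|r_n$.

*Step 1: the geometry.* Put $\langle f,g\rangle=\int_Ifg/W$, with norm $\|\cdot\|$. Let $\Pi$ be the orthogonal projection onto the complement of the constants. Then $T_n=\langle\Pi\hat\Delta_1,\Pi\hat\Delta_2\rangle$.

Write $\mu=\|\Pi\Delta\|$. Since $\Pi\Delta$ differs from $\Delta$ by a constant, the Cauchy–Schwarz inequality gives
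$$D^2\le\Big(\int_I|\Pi\Delta|\Big)^2\le\hat r_n\mu^2.\tag{B.1}$$
The same inequality gives $(\Lambda_s\phi)^2\le(\Lambda_s1)\Lambda_s(\phi^2)$. As $W\ge r_n\Lambda_s1$, it follows from (2.3) that
$$\|\Lambda_s\phi\|^2\le r_n^{-1}\int_0^1\phi^2.\tag{B.2}$$

*Step 2: the decomposition.* Let $R_s=G_s-\hat G_s+\Lambda_s(m_s-\hat m_s)$. By (2.4),
$$\hat G_s^{(k)}-G_s=-R_s-\Lambda_s\big(\tilde m_s^{(k)}-m_s\big).$$
Put $B_s^{(k)}=(\tilde m_s^{(k)}-m_s-Z_s^{(k)})\mathbf 1_{\mathcal A_k}$ and
$$U_k=\Pi\big(R_1-R_2+\Lambda_1B_1^{(k)}-\Lambda_2B_2^{(k)}\big),\qquad V_k=\Pi\big(\Lambda_1Z_1^{(k)}-\Lambda_2Z_2^{(k)}\big).$$
On $\mathcal A_k$ we have $\Pi\hat\Delta_k=\Pi\Delta+U_k+V_k$. The pairs $(U_1,V_1)$ and $(U_2,V_2)$ are independent.

Propositions D.1 and D.2 give $|B_s^{(k)}|\le Cr_n$ and $|R_s|\le E_s$. The function that is projected in $U_k$ is therefore bounded by $CW$ in absolute value, and
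$$\|U_k\|^2\le C\hat r_n.\tag{B.3}$$

*Step 3: the noise.* The restrictions of $Z_s^{(k)}$ to the fine cells $J$ are independent and centred. For non-random $g\in L^2[0,1]$, Proposition D.1 gives
$$\mathbb E\Big(\int_0^1Z_s^{(k)}g\Big)^2=\sum_J\mathbb E\Big(\int_JZ_s^{(k)}g\Big)^2\le\sum_J\frac C{nb}\,b\int_Jg^2=\frac Cn\int_0^1g^2.$$
For non-random $f$, (B.2) shows that $\phi\mapsto\langle f,\Pi\Lambda_s\phi\rangle$ is a linear functional on $L^2[0,1]$ of norm at most $r_n^{-1/2}\|f\|$. This and a direct use of (B.2) yield
$$\mathbb E\langle f,V_k\rangle^2\le\frac{C\|f\|^2}{nr_n},\qquad\mathbb E\|V_k\|^2\le\frac C{nbr_n}.\tag{B.4}$$
Let
$$\xi=\langle\Pi\Delta+U_1,V_2\rangle+\langle V_1,\Pi\Delta+U_2\rangle+\langle V_1,V_2\rangle.$$
In each term, condition on one fold and apply (B.4) to the other. Since $1/(nr_n)\le r_n$ and $1/(n^2b)\le Cr_n^4$, we obtain
$$\mathbb E\xi^2\le\frac{C(\mu^2+\hat r_n)}{nr_n}+\frac C{n^2br_n^2}\le C\hat r_n(\mu^2+\hat r_n).\tag{B.5}$$

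*Step 4: conclusion.* On $\mathcal A_1\cap\mathcal A_2$ we have $T_n=\langle\Pi\Delta+U_1,\Pi\Delta+U_2\rangle+\xi$. By (B.3),
$$|T_n-\mu^2|\le C\mu\hat r_n^{1/2}+C\hat r_n+|\xi|.$$
By (B.5) and Chebyshev's inequality, $\xi^2\le C\alpha^{-1}\hat r_n(\mu^2+\hat r_n)$ with conditional probability at least $1-\alpha/2$. The other exceptional events have probability $O(1/n)$. Hence, for large $n$ and uniformly over $\mathcal P$, with probability at least $1-\alpha$ the event $\mathcal A_0$ occurs and
$$|T_n-\mu^2|\le\mu^2/2+C_1\hat r_n/\alpha.\tag{B.6}$$
The constant $C_1$ does not depend on $\alpha$ or on $C_0$.

If $D=0$, then $\mu=0$, which proves (a). Combining (B.1) with (B.6) proves (c). It also shows that, on the same event, the test rejects whenever $D>2(C_1/\alpha)^{1/2}\hat r_n$. Under (B), Proposition D.3 and (2.3) give
$$\hat r_n\le\int E_1+\int E_2+(|I|+2)r_n\le CC_0^2\{r_n+r_n(\kappa)\}$$
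on $\mathcal A_0$. This proves (b). $\square$

### B.2 Proof of Theorem 3.2

Choose $j_s$ such that the coordinate $c_{j_s,s}$ of $\mathbf c_s$ is non-zero. Let the $j_s$-th component of $\boldsymbol\theta_s$ be $m_s/c_{j_s,s}$, and let the other components vanish. Let all covariates be independent random signs, and let the errors be $N(-\Phi^{-1}(\tau),1)$, independent of each other and of the covariates. Conditions (A2)–(A4) then hold for large $M$.

The variables $c_{j_s,s}x_{i,j_s,s}\{y_{i,s}+\Phi^{-1}(\tau)\}$ are sufficient. They are independent and Gaussian, with means $m_s(i/n)$ and variances $c_{j_s,s}^2$. It is enough to work in this Gaussian model.

Given one prior on $\{D=0\}$ and one on $\{D\ge\varepsilon\}$, every test has risk at least one minus the total variation distance between the two mixtures. Throughout, $u_0$ is the midpoint of $I$ and $c_0\in(0,1)$ is a small constant. We fix a smooth function $H$ with compact support in $(0,1)$ such that $0\le H\le1$ and $H=1$ on $[1/8,7/8]$.

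**Proof of (a).** This is the classical argument (Ingster and Suslina, 2003). Let $m_2(t)=u_0+2(t-1/2)$ and $l=\min(1,|I|/4)$. Place $\lfloor l/b\rfloor$ disjoint intervals $(t_j,t_j+b)$ in $[(1-l)/2,(1+l)/2]$. Under the null let $m_1=m_2$. Under the alternative let
$$m_1(t)=m_2(t)+c_0b^\beta\sum_j\epsilon_jH\{(t-t_j)/b\},$$
with independent random signs $\epsilon_j$.

For small $c_0$ and large $n$, (A1) holds and $m_s'\ge1$, so (B) holds as well. Proposition 2.1(iii) gives $D=\int|m_1-m_2|\asymp c_0r_n$.

The standardized mean vector $\mathbf v_j$ of the $j$-th bump satisfies $|\mathbf v_j|^2\le Cc_0^2nb^{2\beta+1}$. The likelihood ratio has second moment
$$\prod_j\cosh|\mathbf v_j|^2\le\exp\big(Cc_0^4n^2b^{4\beta+1}\big)\le\exp(Cc_0^4)$$
under the null. For small $c_0$, the total variation distance is therefore less than $1-2\alpha$.

**Proof of (b).**

*Step 1: the base curve.* Let $t_n=h^{(\beta-1)/\kappa}\le1$. Since $\kappa>\beta-1$, we have $t_n/h\to\infty$.

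Fix a smooth positive function $\varphi$ on $(0,\infty)$ that equals $1$ on $[1/8,1/4]$ and equals $x^\kappa$ outside $[1/16,1/2]$. If $\kappa=\infty$, use $x^\beta$ in place of $x^\kappa$. Put
$$\nu(x)=c_0h^{\beta-1}\int_0^x\varphi(z/t_n)\,dz,\qquad m_0(t)=u_0+\nu(|t-1/2|).$$
For finite $\kappa$ we have $h^{\beta-1}=t_n^\kappa$, so that
$$m_0'(1/2+x)=c_0\operatorname{sign}(x)|x|^\kappa+c_0t_n^\kappa\tilde\varphi(x/t_n)$$
for a fixed smooth $\tilde\varphi$ with compact support. The $\beta$-Hölder constant of $m_0$ is thus at most $Cc_0(1+t_n^{\kappa-\beta+1})\le Cc_0$. Moreover $|m_0'(t)|\asymp c_0|t-1/2|^\kappa$, because $\varphi(x)\asymp x^\kappa$. For $\kappa=\infty$ we have $t_n=1$, and the same Hölder bound is immediate.

Place $N_n=\lfloor t_n/(8h)\rfloor$ disjoint intervals $(x_j,x_j+h)$ in $[t_n/8,t_n/4]$. On each of them, $\nu(x_j+hy)=\nu(x_j)+c_0h^\beta y$ for $0\le y\le1$.

*Step 2: the perturbation.* Let $Q=\lceil\log_2n\rceil$. We use the standard cut-off obtained by repeated convolution. Rescale a fixed smooth density on $[-1,1]$ to the interval $[-1/(16Q),1/(16Q)]$, and convolve the indicator of $[5/16,11/16]$ with $Q$ copies of it.

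The resulting function $\psi$ takes values in $[0,1]$, equals $1$ on $[3/8,5/8]$, and vanishes outside $[1/4,3/4]$. Putting one derivative on each of $j$ factors gives
$$\|\psi^{(j)}\|_\infty\le(B_0Q)^j,\qquad0\le j\le Q,\tag{B.7}$$
for an absolute constant $B_0\ge1$.

Let $B\ge B_0$ be a constant to be chosen in Step 4, and let $\omega=\pi BQ^2$. For $0\le\zeta\le Q\pi/\omega=1/(BQ)$, define
$$w(y)=\omega^{-\beta}\psi(y)\cos\omega y,\qquad\Psi_\pm(y)=y\pm w(y),\qquad\Gamma_\zeta(y)=y+\zeta H(y),$$
and the four profiles
$$f_1(y)=\Gamma_\zeta(y)+\omega^{-\beta}\psi(y+\zeta)\cos\omega y,\qquad f_2(y)=y,\qquad f_3=\Gamma_\zeta,\qquad f_4=\Psi_+ .$$
By (B.7), for $j\le q+1$ the $j$-th derivative of each oscillating term is at most $\omega^{-\beta}(2\omega)^j$. Interpolating between $j=q$ and $j=q+1$ bounds the $\beta$-Hölder constants of the profiles uniformly in $n$. Since $\beta>1$ and $\zeta\to0$, their first derivatives tend to $1$ uniformly. For large $n$, the profiles and $\Psi_-$ are therefore increasing bijections of $[0,1]$ that equal the identity near $0$ and $1$.

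Give the $j$-th interval its own parameter $\zeta_j$. At the times $1/2\pm(x_j+hy)$, $0\le y\le1$, replace $m_0$ by
$$u_0+\nu(x_j)+c_0h^\beta f(y).$$
To obtain $m_1$, use $f=f_1$ to the right of $1/2$ and $f=f_2$ to the left. To obtain $m_2$, use $f=f_3$ to the right and $f=f_4$ to the left.

The perturbations have disjoint supports, so both curves have Hölder constant at most $Cc_0$. Their derivatives are within a factor $2$ of $m_0'$. Hence, for small $c_0$ and large $A$, they satisfy (A1), (B) and the shape restrictions of the theorem.

*Step 3: parity determines the hypothesis.* Let $\zeta=k\pi/\omega$ with $k\in\{0,\dots,Q\}$, and take $n$ so large that $\zeta\le1/8$. Then
$$f_1(y)=\Gamma_\zeta(y)+(-1)^kw(y+\zeta).$$
We have $w(y+\zeta)=w(\Gamma_\zeta(y))$ for all $y\in[0,1]$. Indeed, the arguments coincide on $[1/8,7/8]$, and both sides vanish elsewhere. Thus $f_1=\Psi\circ\Gamma_\zeta$, where $\Psi=\Psi_+$ for even $k$ and $\Psi=\Psi_-$ for odd $k$.

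The map $\Psi$ preserves $[1/4,3/4]$ and is the identity outside it. On $[1/4,3/4]$ we have $\Gamma_\zeta^{-1}(v)=v-\zeta$. It follows that $f_1^{-1}(v)-f_3^{-1}(v)=\Psi^{-1}(v)-v$ for every $v\in[0,1]$.

At the level $u=u_0+\nu(x_j)+c_0h^\beta v$, each sublevel set is an interval around $1/2$. Comparing their lengths gives
$$G_1(u)-G_2(u)=h\big(f_1^{-1}+f_2^{-1}-f_3^{-1}-f_4^{-1}\big)(v)=h\{\Psi^{-1}(v)-\Psi_+^{-1}(v)\}.\tag{B.8}$$
At all other levels, $G_1=G_2$.

Write $\zeta_j=k_j\pi/\omega$. If every $k_j$ is even, (B.8) gives $G_1\equiv G_2$.

Suppose that every $k_j$ is odd. The affected levels lie in $[u_0,u_0+Ch^{\beta-1}]$, so Proposition 2.1(iii) applies. The area between two increasing graphs equals the area between their inverses, so
$$\int_0^1|\Psi_-^{-1}-\Psi_+^{-1}|=2\int_0^1|w|\ge2\omega^{-\beta}\int_{3/8}^{5/8}|\cos\omega y|\,dy\ge\omega^{-\beta}/4$$
for large $n$. Therefore
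$$D\ge N_n\cdot h\cdot c_0h^\beta\cdot\omega^{-\beta}/4\ \asymp\ t_nh^\beta Q^{-2\beta}\ \asymp\ r_n(\kappa)(\log n)^{-2\beta}.\tag{B.9}$$

*Step 4: parity cannot be detected.* Under both priors the $k_j$ are independent. The null prior gives mass $2^{1-Q}\binom Qk$ to each even $k\in\{0,\dots,Q\}$. The alternative prior gives mass $2^{1-Q}\binom Qk$ to each odd $k$.

Fix one interval. Its parameter $\zeta$ affects at most $2(nh+1)$ observations, and different intervals affect disjoint sets of observations. After standardization, these observations have density $p_\zeta=p(\cdot-\mathbf v(\zeta))$, where $p$ is a standard multivariate normal density.

By (B.7) and $\omega^{-\beta}B_0Q\le1$, the $j$-th derivative in $\zeta$ of each profile is at most $2(B_0Q)^{j-1}$ for $1\le j\le Q$. Also $nh^{2\beta+1}\le\log n\le Q$. Hence
$$|\mathbf v^{(j)}(\zeta)|\le B_1Q^{1/2}(B_0Q)^{j-1},$$
where $B_1$ does not depend on $B$. With $B=\max(B_0,B_1)$, this gives
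$$|\mathbf v^{(j)}(\zeta)|\le Q^{-1/2}(BQ)^j,\qquad1\le j\le Q.\tag{B.10}$$

Write $p$ as a convolution of $r$ centred normal densities whose covariance is $1/r$ times the identity, and put one directional derivative on each factor. This yields
$$\|\partial_{\mathbf a_1}\cdots\partial_{\mathbf a_r}p\|_1\le r^{r/2}|\mathbf a_1|\cdots|\mathbf a_r|.\tag{B.11}$$
By Faà di Bruno's formula, $\partial_\zeta^Qp_\zeta$ is a sum over the partitions of $\{1,\dots,Q\}$, of which there are at most $Q^Q$. A partition with block sizes $j_1,\dots,j_r$ contributes a translate of $\pm\partial_{\mathbf v^{(j_1)}}\cdots\partial_{\mathbf v^{(j_r)}}p$. By (B.10) and (B.11), its $L^1$ norm is at most $(r/Q)^{r/2}(BQ)^Q\le(BQ)^Q$. Therefore
$$\|\partial_\zeta^Qp_\zeta\|_1\le(BQ^2)^Q=(\omega/\pi)^Q.$$

For one interval, the two mixture densities differ by
$$2^{1-Q}\sum_{k=0}^Q(-1)^k\binom Qkp_{k\pi/\omega}=(-1)^Q2^{1-Q}\int_{[0,\pi/\omega]^Q}\partial_\zeta^Qp_\zeta\big|_{\zeta=z_1+\dots+z_Q}\,d\mathbf z .$$
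The $L^1$ norm of this difference is at most $2^{1-Q}\le2/n$. The full mixtures are products over at most $1/h$ intervals, so their $L^1$ distance is at most $2/(nh)\to0$. Together with (B.9), this proves (b). $\square$

## C Proof of Proposition 2.1

In (i), the matched parts of the curves cancel, so that
$$G_2(u)-G_1(u)=\lambda\{t<d:m_2(t)\le u\}-\lambda\{t>1-d:m_1(t)\le u\}.$$
Both terms are constant for $u\in I$.

In (ii), $G_s=m_s^{-1}$ on $I$. By continuity, $D=0$ if and only if $m_2^{-1}-m_1^{-1}$ equals a constant $d$ on $I$. Substituting $u=m_1(t)$ gives the claim.

In (iii), let $I'$ be the subinterval. For every $d$,
$$\int_I|\Delta-d|\ge\int_{I'}|\Delta|-|d||I'|+|d|(|I|-|I'|)\ge\int_{\mathbb R}|\Delta|,$$
with equality at $d=0$. By Fubini's theorem, the area between two distribution functions equals the area between their quantile functions. $\square$

## D Technical propositions for proving Theorem 3.1

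The first proposition is a Bahadur representation of the type in Chaudhuri (1991). We prove it by a convexity argument in the manner of Pollard (1991).

**Proposition D.1.** *Assume (A1)–(A4), and let $C_0$ be large enough. For $k=0,1,2$ there is an event $\mathcal A_k$, determined by fold $k$, with $\mathbb P^\circ(\mathcal A_k)\ge1-C/n$, such that the following hold for $s=1,2$.*

*(i) On $\mathcal A_0$, we have $|\hat m_s-m_s|\le a$ and $|\hat m_s'-m_s'|\le a/h$ on every coarse cell.*

*(ii) For $k=1,2$ there is a random function $Z_s^{(k)}$, determined by fold $k$, with $\|\tilde m_s^{(k)}-m_s-Z_s^{(k)}\|_\infty\le Cr_n$ on $\mathcal A_k$. Under $\mathbb P^\circ$, its restrictions to the fine cells $J$ are independent and centred, and $\mathbb E\sup_J|Z_s^{(k)}|^2\le C/(nb)$.*

*Proof.* Fix a sample, a fold and a cell $J$, and drop the index $s$. Put $N=n|J|$. For both widths,
$$|J|^\beta\le C(\log n/N)^{1/2},\qquad N^{-3/4}\log^3n=o(|J|^\beta).\tag{D.1}$$
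For $|J|=h$, this follows from $h^{2\beta}\asymp\log n/N$. For $|J|=b$, it follows from $(4\beta-1)/2<2\beta<3(4\beta-1)/4$.

Let $\mathbf z_i=\mathbf x_i\otimes\mathbf u(i/n)$. Let $\boldsymbol\gamma^0$ be the coefficient vector, in the basis $\mathbf u$, of the degree $q$ Taylor polynomial of $\boldsymbol\theta$ at $\inf J$. Then $y_i-\mathbf z_i^\top\boldsymbol\gamma^0=e_i+\delta_i$, where $\delta_i$ is a function of $\mathbf x_i$ and $|\delta_i|\le C|J|^\beta$.

With $f_i$ the conditional error density, and with sums as in (2.1), put
$$\mathbf S=\sum_i\mathbf z_i(\tau-\mathbf 1\{e_i\le0\}),\qquad\boldsymbol\Sigma=\sum_i\mathbb E\{f_i(0\mid\mathbf x_i)\mathbf z_i\mathbf z_i^\top\},\qquad\mathbf v^*=\boldsymbol\Sigma^{-1}\mathbf S.$$
A fold contains one block in six, and $\ell=o(N)$. So $N^{-1}\sum_i\mathbf u(i/n)\mathbf u(i/n)^\top$ converges, uniformly in $J$, to one sixth of the Gram matrix of $1,v,\dots,v^q$ on $[0,1]$. By (A2) and (A3), the smallest eigenvalue of $\boldsymbol\Sigma$ is then at least $cN$.

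The summands of $\mathbf S$ are bounded and centred, and by (A4) their covariances are $O(\chi^{|i-j|})$. Hence $\mathbb E\mathbf v^*=0$ and $\mathbb E|\mathbf v^*|^2\le C/N$. Bernstein's inequality for the independent block sums gives
$$|\mathbf v^*|\le R:=C(\log n/N)^{1/2}$$
with probability $1-O(n^{-2})$.

Let $\mathcal L(\mathbf v)=\sum_i\rho_\tau(e_i+\delta_i-\mathbf z_i^\top\mathbf v)$, and let $\epsilon=C'|J|^\beta$, where $C'$ is a constant to be chosen. For $|\mathbf v|\le R$ and $|\mathbf w|=\epsilon$,
$$\mathcal L(\mathbf v+\mathbf w)-\mathcal L(\mathbf v)=-\mathbf w^\top\mathbf S+\sum_i\xi_i,\tag{D.2}$$
where
$$\xi_i=\mathbf z_i^\top\mathbf w\int_0^1\big[\mathbf 1\{e_i\le\mathbf z_i^\top(\mathbf v+x\mathbf w)-\delta_i\}-\mathbf 1\{e_i\le0\}\big]dx.$$
By (D.1), $\epsilon=O(R)$ and $R^2=o(|J|^\beta)$. Condition (A3) therefore gives $|\xi_i|\le C\epsilon$ and $\mathbb E\xi_i^2=O(\epsilon^2R)$. For large $n$, it also gives
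$$\Big|\sum_i\mathbb E\xi_i-\mathbf w^\top\boldsymbol\Sigma(\mathbf v+\mathbf w/2)\Big|\le CN\epsilon|J|^\beta,$$
with $C$ independent of $C'$.

The block sums of the $\xi_i$ are bounded by $C\ell\epsilon$, and their variances add up to $O(\ell N\epsilon^2R)$. Apply Bernstein's inequality on a net of mesh $n^{-2}$ in $(\mathbf v,\mathbf w)$, which has polynomially many points. By (D.2), $\sum_i\xi_i$ is $CN$-Lipschitz in $(\mathbf v,\mathbf w)$, so the bound extends from the net to all points. With probability $1-O(n^{-2})$,
$$\sup_{\mathbf v,\mathbf w}\Big|\sum_i(\xi_i-\mathbb E\xi_i)\Big|=O\big\{\epsilon(\ell NR\log n)^{1/2}+\epsilon\ell\log n+Nn^{-2}\big\}=o(N\epsilon|J|^\beta),$$
where the last step uses (D.1).

Now take $\mathbf v=\mathbf v^*$. The terms linear in $\mathbf w$ cancel. If $C'$ is large, then for all $|\mathbf w|=\epsilon$,
$$\mathcal L(\mathbf v^*+\mathbf w)-\mathcal L(\mathbf v^*)\ge cN\epsilon^2/2-\{C+o(1)\}N\epsilon|J|^\beta>0.$$
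By convexity, every minimizer satisfies $|\hat{\boldsymbol\gamma}-\boldsymbol\gamma^0-\mathbf v^*|\le C'|J|^\beta$.

Let $\mathcal A_k$ be the event that this bound and $|\mathbf v^*|\le R$ hold for both samples and all cells of fold $k$. On a coarse cell, the coefficient error is then $O(h^\beta)$. The Taylor remainders of $m_s$ and $m_s'$ are $O(h^\beta)$ and $O(h^{\beta-1})$, and $|\mathbf u'|\le C/h$. This proves (i).

On a fine cell, put $Z_s^{(k)}(t)=\{\mathbf c_s\otimes\mathbf u(t)\}^\top\mathbf v^*$. Different cells use different blocks, and $b^\beta\le r_n$. This proves (ii). $\square$

The remaining two propositions are deterministic. They use the inequalities of Markov and Remez (Borwein and Erdélyi, 1995, Section 5.1). For a polynomial $P$ of degree at most $k$ on an interval $J$, and a set $E\subset J$ of positive measure, these give
$$\sup_J|P'|\le\frac{2k^2}{|J|}\sup_J|P|,\qquad\sup_J|P|\le\Big(\frac{4|J|}{\lambda(E)}\Big)^k\sup_E|P|.\tag{D.3}$$

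**Proposition D.2.** *On $\mathcal A_0$, the remainder $R_s=G_s-\hat G_s+\Lambda_s(m_s-\hat m_s)$ satisfies $|R_s|\le E_s$.*

*Proof.* Write $P=\hat m_s$ and $\eta=m_s-P$. Since $|\eta|\le a$,
$$|\mathbf 1\{m_s\le u\}-\mathbf 1\{P\le u\}|\le\mathbf 1\{|P-u|\le a\}.\tag{D.4}$$
So the contribution of $\mathcal F_s$ to $R_s(u)$ is bounded by the first term of (2.5).

Let $K$ be a steep piece, and write $\sigma=\sigma_K$. Reversing time if necessary, assume that $P$ increases on $K$, from $u_1$ to $u_2$. By (2.2), $|\eta'|\le a/h\le\sigma/2$, so $m_s$ also increases strictly on $K$. Let $R_K(u)$ be the contribution of $K$ to $R_s(u)$.

Outside $[u_1-a,u_2+a]$ we have $R_K=0$. At every level, (D.4) gives $|R_K|\le2a/\sigma+a/\sigma$. This covers the levels within distance $a$ of $u_1$ or $u_2$.

It remains to treat $u_1+a<u<u_2-a$. There are unique $t,t'\in K$ with $P(t)=m_s(t')=u$, and
$$R_K(u)=t'-t+\eta(t)/P'(t).$$
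Since $P(t')-P(t)=-\eta(t')$, we have $t'-t=-\eta(t')/P'(\bar t)$ for some $\bar t$ between $t$ and $t'$. In particular, $|t'-t|\le a/\sigma$. Markov's inequality, applied to $P'$ on $K$, gives $|P''|\le4(q-1)^2\sigma/|K|$. Therefore
$$|R_K(u)|\le\frac{|\eta(t)-\eta(t')|}\sigma+\frac{a|P'(\bar t)-P'(t)|}{\sigma^2}\le\frac{a^2}{\sigma^2h}+\frac{4(q-1)^2a^2}{\sigma^2|K|}\le\frac{4q^2a^2}{\sigma^2|K|}.$$
Summing over the steep pieces completes the proof. $\square$

**Proposition D.3.** *Put $v=a/h$. On $\mathcal A_0$,*
$$\int_{\mathbb R}E_s\le Ca\int_0^1\min\{1,v/|m_s'(t)|\}^{1/q}\,dt.\tag{D.5}$$
*If (B) holds as well, then $\int E_s\le CC_0^2\{r_n+r_n(\kappa)\}$. The constants $C$ do not depend on $C_0\ge1$.*

*Proof.* The image of a piece $K$ has length at most $2\sigma_K|K|$. Integrating (2.5) gives
$$\int E_s\le2a\lambda(\mathcal F_s)+20q^2\sum_{K\text{ steep}}a^2/\sigma_K .$$
By (2.2), every piece, steep or not, contributes at most $C\min(a|K|,a^2/\sigma_K)$ to the right side.

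Fix a coarse cell $J$. Let $\Theta_J$ be its total contribution, and let $S=\sup_J|\hat m_s'|$. We claim that
$$\Theta_J\le Cah\min(1,v/S)^{1/q}.\tag{D.6}$$
We always have $\Theta_J\le Cah$, so assume that $S>v$.

If $q=1$, the cell is a single piece with $\sigma_K>S/2$. Then $\Theta_J\le Ca^2/S=Cah\,v/S$.

Let $q\ge2$. Each dyadic value of $\sigma_K$ belongs to at most $4q$ pieces of the cell, because their interior endpoints solve one of four polynomial equations of degree at most $q-1$. For any $\sigma>0$, bound the pieces with $\sigma_K\le\sigma$ by their length, and sum a geometric series over the others. This gives
$$\Theta_J\le Ca\,\lambda\{t\in J:|\hat m_s'(t)|<2\sigma\}+Ca^2/\sigma\le Cah\big\{(\sigma/S)^{1/(q-1)}+v/\sigma\big\},$$
where the second step is the Remez inequality for $\hat m_s'$. The choice $\sigma=v^{1-1/q}S^{1/q}$ proves (D.6).

On $J$ we have $|m_s'|\le S+v$, so $\min(1,v/S)\le2\min(1,v/|m_s'|)$. Summing (D.6) over the cells gives (D.5).

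Now assume (B). If $\kappa=\infty$, the integral in (D.5) is at most $1$, and $a\le C_0r_n(\infty)$. If $q<\kappa<\infty$, it equals
$$\int_0^1\lambda\{|m_s'|<vy^{-q}\}\,dy\le Av^{1/\kappa}\int_0^1y^{-q/\kappa}dy\le Cv^{1/\kappa},$$
and $av^{1/\kappa}\le C_0^2r_n(\kappa)$.

Finally, let $1<\kappa\le q$. Then $\beta>2$, and hence $q<\beta<\kappa^*$. Since $A\ge1$, condition (B) also holds with $\beta$ in place of $\kappa$. The previous case gives $\int E_s\le CC_0^2r_n(\beta)$, and $r_n(\beta)=o(r_n)$. $\square$

## References

Acharya, J., Daskalakis, C. and Kamath, G. (2015). Optimal testing for properties of distributions. *Advances in Neural Information Processing Systems*, 28.

Bickel, P. J. and Ritov, Y. (1988). Estimating integrated squared density derivatives: sharp best order of convergence estimates. *Sankhyā A*, 50:381–393.

Borwein, P. and Erdélyi, T. (1995). *Polynomials and Polynomial Inequalities*. Springer.

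Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *The Annals of Statistics*, 39:1012–1041.

Chaudhuri, P. (1991). Nonparametric estimates of regression quantiles and their local Bahadur representation. *The Annals of Statistics*, 19:760–777.

Chernozhukov, V., Fernández-Val, I. and Galichon, A. (2010). Quantile and probability curves without crossing. *Econometrica*, 78:1093–1125.

Collier, O. (2012). Minimax hypothesis testing for curve registration. *Electronic Journal of Statistics*, 6:1129–1154.

Dette, H., Dhar, S. S. and Wu, W. (2021). Identifying shifts between two regression curves. *Annals of the Institute of Statistical Mathematics*, 73:855–889.

Dette, H., Kroll, M. and Volgushev, S. (2026). Limiting properties of monotone rearrangements of estimators when the truth is flat. arXiv:2608.25811.

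Dette, H., Neumeyer, N. and Pilz, K. F. (2006). A simple nonparametric estimator of a strictly monotone regression function. *Bernoulli*, 12:469–490.

Dette, H. and Wu, W. (2019). Detecting relevant changes in the mean of nonstationary processes: a mass excess approach. *The Annals of Statistics*, 47:3578–3608.

Dhar, S. S. and Wu, W. (2020). Comparing time varying regression quantiles under shift invariance. arXiv:2011.06333.

Ingster, Yu. I. and Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer.

Koenker, R. and Bassett, G. (1978). Regression quantiles. *Econometrica*, 46:33–50.

Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, 113:221–253.

Luedtke, A., Carone, M. and van der Laan, M. J. (2019). An omnibus non-parametric test of equality in distribution for unknown functions. *Journal of the Royal Statistical Society, Series B*, 81:75–99.

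Pollard, D. (1991). Asymptotics for least absolute deviation regression estimators. *Econometric Theory*, 7:186–199.

Wu, W. and Zhou, Z. (2017). Nonparametric inference for time-varying coefficient quantile regression. *Journal of Business & Economic Statistics*, 35:98–109.

Yu, B. (1994). Rates of convergence for empirical processes of stationary mixing sequences. *The Annals of Probability*, 22:94–116.
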